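# Gaussian Inference for Entire Risk Minimizers beyond the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\theta_*\in\mathbb R^d$ minimize a population risk or, more generally, solve a population estimating equation. With $n$ observations, the normal approximation of the empirical solution can break down at $d\approx\sqrt n$. Debiasing passes this barrier for one scalar functional at a time, which leaves open whether Gaussian inference on the whole vector is possible. We show that it is. For equations with $s$ bounded derivatives, we construct a polynomial-time randomized estimator $\tilde\theta$ and a matrix $\hat S$ such that $\hat S^{-1/2}(\tilde\theta-\theta_*)$ is within $\tilde O(\sqrt n\,(d/n)^{s/2})$ of $\mathcal N(0,I_d)$ in total variation, while $n\hat S$ converges to the sandwich covariance. The resulting range $d\ll n^{1-1/s}$ is optimal up to logarithmic factors. For misspecified logistic regression it covers $d\le n^{1-c}$ for every $c>0$. For least squares and other affine equations, we obtain error $\delta$ once $n\ge d\,\mathrm{polylog}(n/\delta)$. The main tool is a method for multiplying unknown tensors that keeps the noise Gaussian with known covariance.

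## 1 Introduction

Quantifying the uncertainty of a learned parameter is a basic task in statistics and machine learning. Given i.i.d. observations $Z_1,\dots,Z_n$, the target is usually the root $\theta_*\in\mathbb R^d$ of

$$G(\theta):=\mathbb E\,g(\theta,Z)=0, \tag{1}$$

where $g$ is, for example, the gradient of a loss. For fixed $d$, the root of the empirical equation is approximately $\mathcal N(\theta_*,\Sigma/n)$, where $\Sigma$ is the sandwich covariance. Confidence regions, tests and multiple-testing rules are then taken from the Gaussian location model.

For growing $d$, this approximation generally requires $d^2\ll n$ (Portnoy, 1988). Lin et al. (2024) call this the *quadratic barrier*, and show that the jackknife restores normality of a scalar functional for $d\ll n^{2/3}$. For a linear contrast in least squares, Chang and Kuchibhotla (2026) reach $d\log^2n\ll n$.

These guarantees concern one prespecified number. They do not calibrate a confidence region for $\theta_*$, or a rule that inspects all $d$ coordinates. The obstacle is also more than bias. Even with Gaussian data, an exactly unbiased empirical root can be at total variation (TV) distance $1-o(1)$ from $\mathcal N(\theta_*,\Sigma/n)$ when $d\gg\sqrt n$ (Remark 4.1). To our knowledge, the following question has remained open.

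> *For which dimensions does a smooth problem (1) admit an estimator whose entire law is approximately Gaussian, centered at $\theta_*$, with an observable and efficient covariance?*

In this paper, we answer the question up to logarithmic factors by treating it as a sampling problem. We expand $\theta_*$ around a pilot estimate as a polynomial in the unknown derivatives of $G$. We then evaluate this polynomial with fresh mini-batches, so that every intermediate result is a Gaussian vector with the correct mean and a known covariance. Our contributions are as follows.

- We introduce Gaussian oracles for unknown tensors and prove that they are closed under contraction with unknown vectors, at polylogarithmic cost (Theorem 3.1).
- For $s$-smooth equations, we obtain joint normality in TV with asymptotically efficient covariance when $d\le n^{1-1/s}/\mathrm{polylog}(n)$ (Theorem 4.1). No estimator improves the exponent (Theorem 4.3).
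- For affine equations, including misspecified least squares, the range becomes $d\le n/\mathrm{polylog}(n)$, and the error can be made smaller than any power of $1/n$ (Theorem 4.4).

## 2 Related Work

We review three lines of work: joint normal approximation, debiasing, and sampling from noisy information.

**Joint Normal Approximation.** For sums of independent vectors, Bentkus (2003) bounds the approximation error over convex sets, and Chernozhukov et al. (2017) allow much larger dimensions for rectangles. Shao and Zhang (2022) treat M-estimators over convex sets, under conditions more restrictive than $d^2\ll n$. These papers analyze a given statistic. We design a randomized one and control all measurable sets.

**Debiasing Scalar Functionals.** Chang et al. (2023) and Lin et al. (2024) reach $d\ll n^{2/3}$ for least squares and for Z-estimation, respectively. The rate $n^{-1/2}+(d/n)^{s/2}$ for $s$-smooth scalar functionals comes from work on Gaussian models (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Koltchinskii (2022) extends it to models in which a normal approximation is available. Koltchinskii and Li (2026) and Chang and Kuchibhotla (2026) combine Taylor expansions around a pilot with sample splitting. We use such an expansion too, and our lower bound adapts the bump construction of this literature. There, each Taylor term needs an estimate with small bias and variance. Here, its whole $d$-dimensional law must be controlled.

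**Sampling with Noisy Information.** Das et al. (2023) subtract an estimate of the mini-batch covariance from the Gaussian noise injected by a Langevin sampler. Huang et al. (2024) draw a fresh mini-batch for each conditional law in a proximal sampler, and compare the result with the ideal chain one step at a time. We use both devices. Chen et al. (2026) obtain high accuracy from stochastic gradients through Poisson products (see also Beskos et al., 2006). For a Gaussian target with covariance $I/n$, their bound amounts to $\tilde O(nd)$ observations.

Reductions between statistical models use nearly positive signed kernels (Lou et al., 2024), and add complementary Gaussian noise after a *known* linear map (Brennan and Bresler, 2020). Polynomial square roots are a standard way to sample Gaussians from *exact* matrix-vector products (Chow and Saad, 2014). In Theorem 3.1, the map is unknown and all products are noisy.

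## 3 Proposed Framework

We first fix notation and state the assumptions. We then define Gaussian oracles and give the two results used to build them. Table 1 compares the final guarantees with earlier ones.

| Result | Problem | Object | Test sets | Dimension |
|---|---|---|---|---|
| Shao and Zhang (2022) | M-estimation | whole vector | convex | below $n^{1/2}$ |
| Lin et al. (2024) | smooth equations | one scalar | intervals | $n^{2/3}$ |
| Chang and Kuchibhotla (2026) | least squares | one scalar | intervals | $n$ |
| **Theorem 4.1** | $s$-smooth equations | whole vector | all | $n^{1-1/s}$ |
| **Theorem 4.4** | affine equations | whole vector | all | $n$ |

*Table 1: Ranges of normal approximation, ignoring logarithms. The assumptions differ. In particular, Chang and Kuchibhotla need only finitely many moments, and only our estimators add external noise.*

### 3.1 Notations and Assumptions

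A tensor $T$ of order $k+1$ is a multilinear form $T(u_0,\dots,u_k)$ on $\mathbb R^d$. Its norm $\|T\|$ is its supremum over unit vectors. Filling all slots but one gives a vector, and $T[u_1,\dots,u_k]$ denotes the vector obtained by leaving slot $0$ free. Thus $D^kG(\theta)$ has order $k+1$. For a random tensor $Y$ and $\nu\ge1$, let

$$\|Y\|_{(\nu)}:=\sup_{\|u_i\|\le1}\ \sup_{p\ge2}\ p^{-\nu}\,\|Y(u_0,\dots,u_k)\|_{L^p}.$$

The case $\nu=1$ corresponds to sub-exponential marginals.

Fix an integer $s\ge2$ and known constants $L,\nu\ge1$. The root $\theta_*$ lies in a known compact convex set $\Theta$ of diameter at most $L$. We assume the following for all $\theta\in\Theta$.

**[A1]** (Smoothness) Near $\Theta$, the map $g(\cdot,z)$ is $C^{s-1}$ and $G$ is $C^s$, with $D^kG=\mathbb E D^kg$ for $k<s$. Moreover, $\|D^sG(\theta)\|\le L$.

**[A2]** (Light Tails) $\|D^kg(\theta,Z)\|_{(1)}\le L$ for $k=0,1$, and $\|D^kg(\theta,Z)\|_{(\nu)}\le L$ for $2\le k<s$.

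**[A3]** (Nondegeneracy) $\langle u,DG(\theta)u\rangle\ge\|u\|^2/L$ for all $u$, and $V:=\mathrm{Cov}\,g(\theta_*,Z)\succeq I/L$.

These conditions are of the same type as those of Lin et al. (2024). They require neither sparsity nor a correctly specified model. Logistic regression satisfies them for every $s$ when the covariates are sub-Gaussian with well-conditioned second moment and $\Theta$ is a centered ball of constant radius.

Write $H=DG(\theta_*)$ and $\Sigma=H^{-1}VH^{-\top}$. The constant $C$ depends only on $(s,\nu,L)$ and may change from line to line. In particular, $I/C\preceq\Sigma\preceq CI$. For an error tolerance $\delta$, put $\ell=\log(n/\delta)$. We always have $d\le n$ and $\ell\ge2$. The notation $x\lesssim y$ means $x\le C\ell^Cy$.

### 3.2 Gaussian Oracles

Fix a batch parameter $b$. A *mini-batch* consists of $2b$ previously unused observations.

**Definition 1.** An *$(a,Q)$-oracle* for a tensor $T$ with $\|T\|\le a$ is a procedure with the following behavior. A query fills all slots but one with vectors of norm at most $1$, which defines a vector $t$. Any slot may be the free one. Using at most $Q$ mini-batches and fresh randomness, the procedure returns a vector whose law is within TV distance $Qe^{-\ell}$ of $\mathcal N(t,(a^2/d)I)$.

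The *scale* $a$ is known, and it bounds both the signal and the typical norm of the noise. We can increase it by adding noise. Hence an $(a,Q)$-oracle for $T$ and an $(a',Q')$-oracle for $T'$ give an $(a+a',Q+Q')$-oracle for $T+T'$.

Products are harder. Suppose that we can draw $y\sim\mathcal N(\bar c,I)$, and can compute noisy products $\mathsf B(x)\sim\mathcal N(Bx,I)$ and $\mathsf B^\top(x)\sim\mathcal N(B^\top x,I)$. Then $\mathsf B(y)$ has the desired mean $B\bar c$, but its covariance $I+BB^\top$ is unknown. A plug-in correction would need $BB^\top$ accurately in Frobenius norm, which a few products cannot provide.

Algorithm 1 cancels this covariance without estimating it. It applies a polynomial in $BB^\top$ to an auxiliary Gaussian vector by Horner's rule. This evaluation adds noise of its own, but the covariance of that noise does not depend on the coefficients. We can therefore choose the coefficients to cancel both unknown covariances at once.

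> **Algorithm 1: Gaussian Contraction**
>
> 1. Set $J=\lceil2\ell\rceil$ and $\psi(x)=1+x+\sum_{i=0}^{2J-1}x^i$. Let $q_0,\dots,q_J$ be the first Taylor coefficients of $\sqrt{4J+4-\psi(x)}$ at $0$.
> 2. Draw $\zeta\sim\mathcal N(0,I)$ and set $v_J=q_J\zeta$.
> 3. For $j=J-1,\dots,0$, set $v_j=\mathsf B(\mathsf B^\top(v_{j+1}))+q_j\zeta$.
> 4. **Return** $\mathsf B(y)+v_0$.

**Theorem 3.1.** *Suppose that a tensor $T$ of order at least two has an $(a,Q)$-oracle and that a vector $c$ has an $(a',Q')$-oracle, with $Q,Q'\ge1$. Then $T(\cdot,\dots,\cdot,c)$ has a $(C\ell^{3/2}aa',\ C\ell Q+Q')$-oracle.*

The new oracle again allows any remaining slot to be free. This supplies the transposed products needed to apply the theorem repeatedly.

The initial oracles come from the next lemma. Its procedure, a randomly weighted sum with complementary Gaussian noise, is given in Appendix A.2.

**Lemma 3.2.** *Let $Y$ be a random vector with $\|Y\|_{(\nu)}\le\sigma$. Let $\gamma\in(0,1]$, and let $S\succeq\mathbb EYY^\top+\gamma\sigma^2I$ be a known matrix. If $C\ell^Cd/\gamma^4\le m\le n$, then a procedure using at most $(1+\gamma)m$ copies of $Y$ returns a vector within TV distance $e^{-\ell}$ of $\mathcal N(\mathbb EY,S/m)$.*

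Direct uses of this lemma stop at the quadratic barrier. Applied to a Newton step, it leaves a mean error of order $d/n$, which exceeds $n^{-1/2}$ when $d\gg\sqrt n$. Applied to independent debiased estimators, it needs at least $d$ of them, each built from at least $d$ observations. Theorem 3.1 is what avoids this loss.

## 4 Implementations of the Framework

We now apply the oracles to equation (1). Let $\hat\theta$ be a pilot estimate and let $A$ approximate $DG(\hat\theta)^{-1}$. Define

$$T_0=-AG(\hat\theta),\qquad T_1=I-A\,DG(\hat\theta),\qquad T_k=-\frac{A\,D^kG(\hat\theta)}{k!}\quad(2\le k<s).$$

Up to a Taylor remainder, $\theta_*-\hat\theta$ is a fixed point of the iteration

$$x_0=T_0,\qquad x_{j+1}=T_0+\Phi(x_j),\qquad \Phi(x):=\sum_{k=1}^{s-1}T_k[x,\dots,x]. \tag{2}$$

The vectors $x_j$ depend on the population and are never computed. Algorithm 2 builds oracles for them. Its parameters are specified in Appendix B.

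> **Algorithm 2: Gaussian Estimator of the Root**
>
> 1. Use $O(\ell)$ mini-batches to compute $\hat\theta$, $A$ and an estimate $\hat\Sigma$ of $\Sigma$.
> 2. Apply Lemma 3.2 to $Y=-Ag(\hat\theta,Z)$, with $S=\hat\Sigma+2\gamma\sigma^2I$ and $m=n(1-\gamma)/(1+\gamma)$. Call the output $X_0$.
> 3. Build an oracle for $\Phi(x_{K-1})$ from (2) and Theorem 3.1. Call its scale $a_*$, and query it once to obtain $X_1$.
> 4. **Return** $\tilde\theta=\hat\theta+X_0+X_1$ and $\hat S=S/m+(a_*^2/d)I$.

### 4.1 Smooth Estimating Equations

For general equations, we take $K=s$.

**Theorem 4.1.** *Suppose [A1]–[A3] hold. Let $\gamma,\delta\in(0,1/2)$ and $n\ge C\ell^Cd/\gamma^4$. Algorithm 2, run with $\gamma/C$ in place of $\gamma$, uses at most $n$ observations and satisfies*

$$\mathrm{TV}\Big(\mathrm{Law}\big(\hat S,\ \hat S^{-1/2}(\tilde\theta-\theta_*)\big),\ \mathrm{Law}(\hat S)\otimes\mathcal N(0,I_d)\Big)\le\varepsilon:=\delta+C\ell^C\sqrt n\Big(\frac d{\gamma n}\Big)^{s/2}. \tag{3}$$

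*Moreover, $(1-\gamma)\Sigma\preceq n\hat S\preceq(1+\gamma)\Sigma$ with probability at least $1-\delta$.*

Take $\gamma=1/\log n$ and $\delta=n^{-s}$. The error then vanishes for $d\le n^{1-1/s}/(\log n)^C$, and the randomization costs no variance to first order. At $s=3$, the whole vector is Gaussian in the range that Lin et al. (2024) obtain for one functional, up to logarithms. Every $s\ge4$ goes beyond that range.

The algorithm takes $\tilde O(nd^2)$ arithmetic operations, apart from evaluations of $g$ and its derivatives, projections onto $\Theta$, and draws from explicit univariate laws.

**Corollary 4.2.** *In the setting of Theorem 4.1, consider any procedure applied to $(\tilde\theta,\hat S)$ and any loss with values in $[0,1]$. Its risk differs by at most $\varepsilon$ from its risk when $\tilde\theta\mid\hat S\sim\mathcal N(\theta_*,\hat S)$ exactly. Furthermore, given any known $S_0\succeq(1+\gamma)\Sigma$, one can output a vector within TV distance $\varepsilon+\delta$ of $\mathcal N(\theta_*,S_0/n)$.*

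The first statement is immediate from (3). It covers the coverage of regions of any shape, the size and power of tests, and false discovery rates. For the second, add $\mathcal N(0,S_0/n-\hat S)$ noise whenever this matrix is positive semidefinite.

Above the threshold, even one coordinate cannot be estimated at rate $n^{-1/2}$.

**Theorem 4.3.** *For each $s\ge2$ there are $L,c>0$ with the following property. For $9\le d\le n$, there are a strongly convex loss and a finite family of distributions, satisfying [A1]–[A3] with $\Sigma=I$, such that every randomized estimator obeys*

$$\max_P\ \mathbb P\big(|\tilde\theta_1-\theta_{*,1}|\ge c\,(d/n)^{s/2}\big)\ge1/4.$$

If $d/n^{1-1/s}\to\infty$, then $\sqrt n(d/n)^{s/2}\to\infty$. No estimator can then have vanishing error in (3) together with bounded $n\hat S$, uniformly over the class. Thus, up to logarithms, joint Gaussian inference is possible in the same range as root-$n$ estimation of a single coordinate.

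**Remark 4.1** (Unbiasedness is not enough). Let $d=3k$, and split vectors into three blocks. Let $\xi,\xi',\xi''$ be independent standard Gaussians in $\mathbb R^k$. There are tensors $W$ with $\|W\|\le C$ and $\mathbb P(\|W[\xi,\xi']\|\ge k/2)\to1$. Indeed, a tensor with i.i.d. $\mathcal N(0,1/k)$ entries has both properties with high probability, by a net argument and by conditioning on $\xi,\xi'$.

Take $g(\theta,z)=\theta-z-(0,0,cW[\theta_1,\theta_2])$ with $c$ small, and $Z\sim\mathcal N(0,I)$. Then [A1]–[A3] hold on the unit ball for every $s$, with $\theta_*=0$ and $\Sigma=I$. The empirical root is unbiased, and $\sqrt n$ times it has the law of

$$\big(\xi,\ \xi',\ \xi''+cW[\xi,\xi']/\sqrt n\big).$$

Given the first two blocks, the third is shifted by a vector of length of order $d/\sqrt n$. Its TV distance from $\mathcal N(0,I_d)$ therefore tends to $1$ when $d\gg\sqrt n$.

### 4.2 Affine Estimating Equations

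If $g$ is affine in $\theta$, then (2) becomes $x_{j+1}=T_0+T_1x_j$ and there is no Taylor remainder. Algorithm 1 queries its vector argument only once, so the cost grows linearly in $K$. We can therefore take $K=\lceil3\ell\rceil$.

**Theorem 4.4.** *Suppose [A2] and [A3] hold and $g(\cdot,z)$ is affine. If $n\ge C\ell^Cd/\gamma^4$, with $C$ depending only on $L$, then Theorem 4.1 and Corollary 4.2 hold with $\varepsilon=\delta$.*

This applies to $g(\theta,(x,y))=x(x^\top\theta-y)$ with sub-Gaussian data, under misspecification and heteroscedasticity. Up to logarithms, the whole coefficient vector is Gaussian in the range that Chang and Kuchibhotla (2026) obtain for one contrast.

## 5 Conclusion

Smooth estimation problems reduce to the Gaussian location model, in total variation and with asymptotically efficient covariance, up to the dimension threshold $n^{1-1/s}$. The estimator is randomized and requires known regularity constants. Its logarithmic factors grow with $s$ and have not been optimized. We leave open whether analytic nonlinear losses allow the range $n/\mathrm{polylog}(n)$ proved here for affine equations.

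## A Lemmas for the Framework

### A.1 Proof of Theorem 3.1

**Normalization.** Fix a query to $T(\cdot,\dots,\cdot,c)$. Insert its vectors into $T$, leaving the free slot and the last slot open. This gives a matrix $B_0$ with $\|B_0\|\le a$, and the desired mean is $B_0c$. For $\kappa=C\ell\ge2$, set

$$B=\frac{B_0}{\kappa a},\qquad \bar c=\frac{\sqrt d\,c}{a'},\qquad M=BB^\top .$$

Then $\|B\|\le1/2$ and $\|\bar c\|\le\sqrt d$.

For $\|x\|\le\kappa\sqrt d$, query the oracle for $T$ at $x/(\kappa\sqrt d)$ and multiply the answer by $\sqrt d/a$. This implements $\mathsf B(x)$ with TV error $Qe^{-\ell}$. Exchanging the two open slots implements $\mathsf B^\top(x)$. Multiplying an answer of the oracle for $c$ by $\sqrt d/a'$ implements $y$ with error $Q'e^{-\ell}$.

We run Algorithm 1 and multiply its output by $\kappa aa'/\sqrt d$. If some input has norm above $\kappa\sqrt d$, we return $0$.

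**The ideal run.** Suppose first that all calls have exactly their Gaussian laws and accept inputs of any norm. Unrolling the recursion, the output of Algorithm 1 is

$$B\bar c+B\xi+\xi'+q(M)\zeta+\sum_{j=0}^{J-1}M^j(B\xi_j+\xi_j'),\qquad q(x)=\sum_{j=0}^Jq_jx^j,$$

where the $2J+3$ noise vectors are independent standard Gaussians. It is Gaussian with mean $B\bar c$ and covariance

$$I+M+q(M)^2+\sum_{j=0}^{J-1}M^{2j}(I+M)=\psi(M)+q(M)^2. \tag{4}$$

On the closed complex unit disc, $|\psi|\le2J+2$. Hence $h=\sqrt{4J+4-\psi}$ is holomorphic near the disc, and $|h|\le\beta:=\sqrt{6J+6}$ on it. Cauchy's estimate gives $|q_j|\le\beta$, and the same bound for all later Taylor coefficients. On $[0,1/4]$, which contains the spectrum of $M$, we obtain $|q-h|\le\beta4^{-J}$ and $|q+h|\le3\beta$.

Thus (4) equals $(4J+4)(I+E)$ with $\|E\|\le5\cdot4^{-J}$. By Lemma D.3, the output is within TV distance $3\sqrt d\,4^{-J}\le e^{-\ell}/2$ of $\mathcal N(B\bar c,(4J+4)I)$. Here we used $d\le e^\ell$ and $\ell\ge2$.

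**Norms of the inputs.** With probability at least $1-e^{-\ell}/2$, all noise vectors in the ideal run have norm at most $\omega=C\sqrt{d\ell}$. On this event,

$$\|v_j\|\le\tfrac14\|v_{j+1}\|+(\tfrac32+\beta)\omega,$$

so $\|v_j\|\le(3+2\beta)\omega$ for all $j$. Every input to $\mathsf B$ or $\mathsf B^\top$ then has norm at most $C\ell\sqrt d$. This constant does not depend on $\kappa$, so we may choose $\kappa$ to make all inputs admissible.

**Comparison with the actual run.** Couple the two runs maximally, one call at a time. There are $2J+1$ calls for $T$ and one for $c$, and each uses fresh observations. The total error is at most $((2J+1)Q+Q'+1)e^{-\ell}$. After rescaling, the target law is

$$\mathcal N\big(B_0c,\ (4J+4)\kappa^2a^2a'^2I/d\big).$$

Its scale is $\sqrt{4J+4}\,\kappa aa'\le C\ell^{3/2}aa'$, which also bounds the norm of the contracted tensor. ∎

### A.2 Proof of Lemma 3.2

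We first construct the random weights. Let $\varphi_v$ denote the density of $\mathcal N(0,v)$. For $\lambda\ge1$ and $\tau\ge2\lambda$, put $p=3(\lambda/\tau)^3$ and

$$h(w)=\varphi_{\tau^2}(w)\,(1+w/\tau^2)-(1-p)\,\varphi_{\tau^2-1}(w-1).$$

Note that $\int h=p$. Define a random triple $(v,w,\rho)$ as follows. With probability $1-p$, it equals $(1,1,1)$. Otherwise $v=\tau^2$, the variable $w$ has density $|h|/\|h\|_1$, and $\rho=\mathrm{sign}(h(w))\|h\|_1/p$. The variable $\rho$ appears only in the analysis.

**Lemma A.1.** *We have $\mathbb Ev\le1+3\lambda^3/\tau$ and $\mathbb E|\rho-1|\le20e^{-\lambda^2/8}$. For every real $x$,*

$$\mathbb E\big[\rho\,e^{iwx+vx^2/2}\big]=1+ix. \tag{5}$$

*Proof.* The first bound follows from $\mathbb Ev\le1+p\tau^2$. Identity (5) follows from

$$e^{\tau^2x^2/2}\int e^{iwx}h(w)\,dw=1+ix-(1-p)e^{ix+x^2/2}.$$

Next we show that $h(w)\ge0$ for $|w|\le\lambda\tau$. Put $\eta=\lambda/\tau\le1/2$, $\alpha=\tau^{-2}\le\eta^2$ and $z=w/\tau^2$, so that $|z|\le\eta$. Then

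$$\log\frac{\varphi_{\tau^2}(w)(1+z)}{\varphi_{\tau^2-1}(w-1)}=\Big[\log(1+z)-z+\frac{z^2}2\Big]-\frac{\alpha(z-z^2/2)}{1-\alpha}+\frac12\Big[\log(1-\alpha)+\frac\alpha{1-\alpha}\Big].$$

The three terms have absolute values at most $\frac23\eta^3$, $\frac53\eta^3$ and $\frac13\eta^3$. The ratio is therefore at least $e^{-3\eta^3}\ge1-p$, as claimed.

Gaussian tail bounds on $\{|w|>\lambda\tau\}$ now give $\int h_-\le5e^{-\lambda^2/8}$. Since $\|h\|_1=p+2\int h_-$,

$$\mathbb E|\rho-1|=\int\Big|h-\frac{p|h|}{\|h\|_1}\Big|\le4\int h_-.\qquad∎$$

*Proof of Lemma 3.2.* Rescale so that $\sigma=1$. Put $\gamma'=\gamma/(16\cdot4^\nu)$ and, for a large constant $C_0$,

$$\lambda=\sqrt{C_0\ell},\qquad\tau=3\lambda^3/\gamma',\qquad R=e\sqrt d\,(C_0\ell)^\nu .$$

Replace $Y$ by $Y\mathbf 1\{\|Y\|\le R\}$, and let $\mu$ be its new mean. This decreases $\mathbb EYY^\top$. By Lemmas D.3 and D.4, it changes the target Gaussian by at most $2^\nu\sqrt{m/\gamma}\,e^{-C_0\ell/2}\le e^{-\ell}/4$ in TV. Here we used $1/\gamma\le m\le e^\ell$.

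**The procedure.** Draw $N\sim\mathrm{Poisson}(m)$, and return $0$ if $N>(1+\gamma')m$. Otherwise take $N$ copies $Y_j$ and independent pairs $(v_j,w_j)$, and set $W=\sum_{j\le N}v_jY_jY_j^\top$. Return $0$ if $W\not\preceq mS$. Otherwise return

$$\frac1m\Big(\sum_{j\le N}w_jY_j+\zeta\Big),\qquad\zeta\sim\mathcal N(0,mS-W).$$

**The covariance budget.** Let $\mathcal E$ be the event that $N\le(1+\gamma')m$ and $W+\tau^2R^2I\preceq mS$. The first condition fails with probability at most $e^{-\gamma'^2m/3}$. When it holds, $W$ is dominated by the sum of $\lfloor(1+\gamma')m\rfloor$ i.i.d. terms $v_jY_jY_j^\top$, each of norm at most $\tau^2R^2$. Since $\mathbb Ev\le1+\gamma'$ and $\mathbb EYY^\top\preceq4^\nu I$, this sum has mean at most

$$(1+\gamma')^2m\,\mathbb EYY^\top\preceq m\,\mathbb EYY^\top+(\gamma m/4)I.$$

The assumption on $m$ gives $m\ge C\tau^2R^2\ell/\gamma^2$. By Lemma D.2, the sum deviates from its mean by at most $\gamma m/4$, except with probability $e^{-\ell}/8$. Also $\tau^2R^2\le\gamma m/4$. Hence $\mathbb P(\mathcal E^c)\le e^{-\ell}/4$.

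**An exact identity.** Realize $N=N_1$ through a Poisson process $(N_u)_{u\in[0,1]}$ of rate $m$, with i.i.d. marks $(Y_j,v_j,w_j,\rho_j)$. Let $W_u=\sum_{j\le N_u}v_jY_jY_j^\top$, and define the stopping time

$$U=1\wedge\inf\{u:\ W_u+\tau^2R^2I\not\preceq mS\}.$$

Each jump has norm at most $\tau^2R^2$, so $W_U\preceq mS$ always. Define

$$X=\sum_{j\le N_U}w_jY_j+\zeta+m(1-U)\mu,\qquad\Lambda=\prod_{j\le N_U}\rho_j,$$

where $\zeta\sim\mathcal N(0,mS-W_U)$ given the process. On $\mathcal E$ we have $U=1$, and $X/m$ is the output of the procedure.

Fix $t\in\mathbb R^d$ and let

$$M_u=e^{-imu\langle t,\mu\rangle}\prod_{j\le N_u}\rho_j\exp\Big(iw_j\langle t,Y_j\rangle+\tfrac12v_j\langle t,Y_j\rangle^2\Big).$$

The factors in the product are bounded and i.i.d. By (5), their mean is $1+i\langle t,\mu\rangle$. The Poisson generating function and independence of increments show that $M_u$ is a martingale with mean $1$. It is dominated by the integrable variable $c_t^{N_1}$ for some finite $c_t\ge1$. Optional stopping gives

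$$\mathbb E\big[\Lambda e^{i\langle t,X-m\mu\rangle}\big]=e^{-mt^\top St/2}\,\mathbb EM_U=e^{-mt^\top St/2}.$$

Finite signed measures are determined by their Fourier transforms. Therefore $\mathbb E[\Lambda\mathbf 1\{X/m\in\cdot\}]$ is exactly $\mathcal N(\mu,S/m)$. The law of $X/m$ differs from it by at most

$$\mathbb E|\Lambda-1|\le\mathbb E\prod_{j\le N_1}(1+|\rho_j-1|)-1=e^{m\mathbb E|\rho-1|}-1\le e^{-\ell}/4.$$

Adding the truncation error and $\mathbb P(\mathcal E^c)$ proves the lemma. ∎

## B Theorems for Different Implementations

Set $\sigma=1+2L^2$. We show below that Steps 1 and 3 of Algorithm 2 together use at most $Q_*=C\ell^C$ mini-batches, where $Q_*$ does not depend on $b$. Choose

$$b=\lfloor\gamma n/(2Q_*)\rfloor,\qquad r=\sqrt{d/b}\lesssim\sqrt{d/(\gamma n)}.$$

These two steps use at most $\gamma n$ observations, and Step 2 uses at most $(1-\gamma)n$. By enlarging the constant in $n\ge C\ell^Cd/\gamma^4$, we can make any given quantity that is $\lesssim r$ smaller than $\gamma/C$.

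### B.1 Errors from Initialization

**Lemma B.1.** *From $C\ell$ mini-batches one can compute $\hat\theta\in\Theta$, a matrix $A$ and $\hat\Sigma\succeq0$ with the following properties. Except with probability $C\ell e^{-\ell}$, we have $\|A\|\le2L$ and*

$$\|\hat\theta-\theta_*\|+\|T_0\|+\|T_1\|+\|\hat\Sigma-\Sigma\|+\|\hat\Sigma-AV(\hat\theta)A^\top\|\lesssim r,$$

*where $V(\theta)=\mathbb E\,g(\theta,Z)g(\theta,Z)^\top$.*

*Proof.* By [A2], $\|DG\|\le2L$ on $\Theta$. With $\eta=1/(4L^3)$, [A3] gives

$$\|I-\eta DG\|^2\le1-2\eta/L+4L^2\eta^2=1-1/(4L^4).$$

Iterate $\theta\leftarrow\Pi_\Theta(\theta-\eta\bar g(\theta))$, where $\bar g$ is the average over a fresh mini-batch. By Lemma D.1, each average has error $\lesssim r$, except with probability $e^{-\ell}$. The population update is a contraction that fixes $\theta_*$. After $C\ell$ steps, we thus obtain $\|\hat\theta-\theta_*\|\lesssim r+e^{-\ell}\lesssim r$.

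On a further mini-batch, let $\hat H$ and $\hat V$ be the averages of $Dg$ and $gg^\top$ at $\hat\theta$. Set $A=\hat H^{-1}$, or $A=0$ if $\hat H$ is singular, and let $\hat\Sigma=A\hat VA^\top$.

Lemma D.1 gives $\|\hat H-DG(\hat\theta)\|\lesssim r$, and so $\|A\|\le2L$. The bounds on $T_0$ and $T_1$ follow from

$$T_0=-A\big(G(\hat\theta)-G(\theta_*)\big),\qquad T_1=A\big(\hat H-DG(\hat\theta)\big).$$

Lemmas D.4 and D.2 give $\|\hat V-V(\hat\theta)\|\lesssim r$. For a unit vector $u$, integrating $Dg$ along the segment gives

$$\|\langle u,g(\hat\theta,Z)-g(\theta_*,Z)\rangle\|_{L^2}\le2L\|\hat\theta-\theta_*\|.$$

Hence $\|V(\hat\theta)-V\|\lesssim r$. Finally, $\|D^2G\|\le C$ by [A1] or [A2], so $\|A-H^{-1}\|\lesssim r$. The two bounds on $\hat\Sigma$ follow. ∎

From now on we condition on the data of Step 1 and assume the event of Lemma B.1. The tensors $T_k$ and the matrix $\hat S$ are then deterministic.

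**Lemma B.2.** *With $K=s$, we have $\|\hat\theta+x_K-\theta_*\|\lesssim r^s$. If $g$ is affine, this norm is at most $2^{-K}$ for every $K$.*

*Proof.* Let $\Delta=\theta_*-\hat\theta$, and let $\bar r\lesssim r$ bound $\|\Delta\|$, $\|T_0\|$ and $\|T_1\|$. Taylor's theorem applied to $G(\hat\theta+\Delta)=0$ gives

$$\Delta=T_0+\Phi(\Delta)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le C\bar r^s.$$

On the ball of radius $2\bar r$, the map $\Phi$ is $C\bar r$-Lipschitz, and $\Phi(0)=0$. We may assume $C\bar r\le1/2$ and $2\bar r\le1$. All $x_j$ then stay in this ball, and

$$\|\Delta-x_K\|\le(C\bar r)^K\,2\bar r+2\|\mathrm{Rem}\|.$$

This gives the first claim. In the affine case $\mathrm{Rem}=0$, which gives the second. ∎

### B.2 Proof of Theorem 4.1

**Initial oracles.** Each $T_k$ is the mean of an observable random tensor, obtained by replacing $G$ with $g(\cdot,Z)$. Filling all slots but one with vectors of norm at most $1$ gives a random vector $Y$ with $\|Y\|_{(\nu)}\le\sigma$.

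Apply Lemma 3.2 with its parameters set to $\gamma=1$, $m=b$ and $S=(4^\nu+1)\sigma^2I$. This uses one mini-batch, and the noise covariance is $(C/b)I=(Cr^2/d)I$. Together with Lemma B.1, this gives $(a,1)$-oracles for $T_0$ and $T_1$ with $a\lesssim r$. For $k\ge2$ we have $\|T_k\|\le C$, which gives a $(C,1)$-oracle.

**Composition.** Suppose that $x_j$ has an oracle with scale $\lesssim r$ and cost $\lesssim1$, as $x_0$ does. One application of Theorem 3.1 gives an oracle for $T_1[x_j]$ with scale $\lesssim r^2$. For $k\ge2$, applying it $k$ times gives an oracle for $T_k[x_j,\dots,x_j]$ with scale $\lesssim r^k\le r^2$. All costs are $\lesssim1$.

By summation, $\Phi(x_j)$ has scale $\lesssim r^2$ and $x_{j+1}$ has scale $\lesssim r$. The induction has only $s$ steps, so the hidden factors remain of the form $C\ell^C$. Hence Step 3 has cost $\lesssim1$ and $a_*\lesssim r^2$. The costs given by Theorem 3.1 do not involve $b$, which justifies the choice of $Q_*$.

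**Covariance.** We have

$$\frac{na_*^2}{d}\lesssim\frac{nd}{b^2}\lesssim\frac d{\gamma^2n},$$

so $na_*^2/d\le\gamma$. Also $\|S-\Sigma\|\le C\gamma$ and $1\le n/m\le1+4\gamma$. Thus $\|n\hat S-\Sigma\|\le C\gamma$. Since $\Sigma\succeq I/C$, running the algorithm with $\gamma/C$ gives the covariance claim. In particular, $\hat S\succeq I/(Cn)$.

**Distribution.** Lemma B.1 gives $S\succeq AV(\hat\theta)A^\top+\gamma\sigma^2I$, so Lemma 3.2 applies in Step 2. The vectors $X_0$ and $X_1$ are conditionally independent. Up to TV errors $\lesssim e^{-\ell}$, their laws are

$$\mathcal N(T_0,S/m)\qquad\text{and}\qquad\mathcal N\big(\Phi(x_{K-1}),(a_*^2/d)I\big).$$

The conditional law of $\tilde\theta$ is therefore within $C\ell^Ce^{-\ell}$ of $\mathcal N(\hat\theta+x_K,\hat S)$. By Lemmas D.3 and B.2, moving the mean to $\theta_*$ costs at most

$$C\sqrt n\,\|\hat\theta+x_K-\theta_*\|\lesssim\sqrt n\,r^s.$$

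Now average over the data of Step 1, which determine $\hat S$, and add the failure probability of Lemma B.1. All errors other than the mean shift sum to at most $C\ell^Ce^{-\ell}\le ne^{-\ell}=\delta$. This proves (3). ∎

### B.3 Proof of Theorem 4.4

Take $s=2$ and $\nu=1$, so that [A1] holds automatically. As above, $T_0$ and $T_1$ have $(a,1)$-oracles with $a\lesssim r$. Let $C_1$ be the constant of Theorem 3.1. We may assume $2C_1\ell^{3/2}a\le1$.

If $x_j$ has a $(2a,Q_j)$-oracle, then $T_1x_j$ has an oracle with scale $2C_1\ell^{3/2}a^2\le a$ and cost $C_1\ell+Q_j$. So $x_{j+1}=T_0+T_1x_j$ has a $(2a,\ Q_j+C_1\ell+1)$-oracle. With $K=\lceil3\ell\rceil$, Step 3 has cost $O(\ell^2)$ and scale $a_*\lesssim r^2$.

The covariance and distribution arguments of Appendix B.2 now apply unchanged. By Lemma B.2, the mean shift costs at most $C\sqrt n\,2^{-K}\le Ce^{-\ell}$, which is absorbed into $\delta$. ∎

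## C Proof of the Lower Bound

*Proof of Theorem 4.3.* Let $\eta=\sqrt{(d-1)/(8n)}$. Choose a maximal $\eta/2$-separated set $\mu_1,\dots,\mu_M$ in the ball of radius $\eta$ in $e_1^\perp$. Comparing volumes gives $M\ge2^{d-1}$.

Let $\chi(x)=x_1\phi(\|x\|^2)$, where $\phi$ is smooth, equals $1$ on $[0,1/100]$ and vanishes on $[1/25,\infty)$. The derivatives of $\chi$ up to order $s+1$ have norms bounded independently of $d$. For signs $\epsilon\in\{\pm1\}^M$, define

$$F_\epsilon(\theta)=c_0\eta^{s+1}\sum_{j=1}^M\epsilon_j\,\chi\Big(\frac{\theta-\mu_j}\eta\Big),\qquad f_\epsilon(\theta,z)=\tfrac12\|\theta-z\|^2-F_\epsilon(\theta).$$

The bumps have disjoint supports. For a small $c_0=c_0(s)<1/10$, we therefore have $\|D^kF_\epsilon\|\le1/2$ for all $k\le s+1$.

Take $g=\nabla_\theta f_\epsilon$, let $\Theta$ be the unit ball, and let $P_j=\mathcal N(\mu_j,I)$. Within distance $\eta/10$ of $\mu_j$, we have $\nabla F_\epsilon=c_0\eta^s\epsilon_je_1$. Hence under $P_j$,

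$$\theta_*=\mu_j+c_0\eta^s\epsilon_je_1,\qquad H=V=I,$$

and [A1]–[A3] hold with $\nu=1$ and a constant $L$.

Draw the index $j$ uniformly, and let $\pi_1,\dots,\pi_M$ be its posterior given the data. The posterior does not depend on $\epsilon$. The mutual information between the index and the data is at most $n\eta^2/2=(d-1)/16$. Fano's inequality gives

$$\mathbb E\max_j\pi_j\le\frac{(d-1)/16+\log2}{(d-1)\log2}\le\frac14.$$

For fixed $\epsilon$, the best probability of guessing the sign of $\theta_{*,1}$ is $\frac12+\frac12\mathbb E|\sum_j\pi_j\epsilon_j|$. Averaging over uniform signs,

$$\mathbb E_\epsilon\mathbb E\Big|\sum_j\pi_j\epsilon_j\Big|\le\Big(\mathbb E\sum_j\pi_j^2\Big)^{1/2}\le\big(\mathbb E\max_j\pi_j\big)^{1/2}\le\frac12.$$

So for some $\epsilon$, every estimator misses the sign with probability at least $1/4$. A missed sign entails an error of at least $c_0\eta^s\ge c(d/n)^{s/2}$. ∎

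## D Auxiliary Lemmas

**Lemma D.1** (Bernstein's inequality and a net; Vershynin, 2018, Theorem 2.8.1 and Section 4.4). *Let $Y$ be a random vector in $\mathbb R^d$, or a random $d\times d$ matrix, with $\|Y\|_{(1)}\le L$. The average $\bar Y$ of $N\ge d+t$ copies satisfies $\|\bar Y-\mathbb EY\|\le CL\sqrt{(d+t)/N}$ with probability at least $1-e^{-t}$.*

**Lemma D.2** (Matrix Bernstein; Tropp, 2012, Theorem 1.4). *If $X_1,\dots,X_N$ are i.i.d. $d\times d$ matrices with $0\preceq X_j\preceq\beta I$, then with probability at least $1-2de^{-t}$,*

$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\le C\big(\sqrt{N\beta\|\mathbb EX_1\|t}+\beta t\big).$$

**Lemma D.3.** *For $S\succ0$ and symmetric $E$ with $\|E\|\le1/2$,*

$$\mathrm{TV}\big(\mathcal N(\mu,S),\mathcal N(\mu',S)\big)\le\tfrac12\|S^{-1/2}(\mu-\mu')\|,\qquad\mathrm{TV}\big(\mathcal N(0,I+E),\mathcal N(0,I)\big)\le\tfrac12\|E\|_F.$$

*Proof.* Apply Pinsker's inequality and the formula for the KL divergence between Gaussians. For the second bound, use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. ∎

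**Lemma D.4.** *Let $Y\in\mathbb R^d$ satisfy $\|Y\|_{(\nu)}\le1$. For $t\ge2$ and $R=e\sqrt d\,t^\nu$, we have $\mathbb P(\|Y\|>R)\le e^{-t}$. Replacing $Y$ by $Y\mathbf 1\{\|Y\|\le R\}$ changes its mean by at most $2^\nu e^{-t/2}$, and its second moment matrix by at most $16^\nu e^{-t/2}$, in norm.*

*Proof.* The triangle inequality in $L^{t/2}$ gives $\big\|\,\|Y\|\,\big\|_{L^t}\le\sqrt d\,t^\nu$, and Markov's inequality gives the tail bound. The other two bounds follow from the Cauchy–Schwarz inequality in each unit direction. ∎
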